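# A Short Proof of Tightness for Local Consistency Relaxations in Continuous MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference in a graphical model is often approximated by optimizing over locally consistent marginals. Wald and Globerson showed that this relaxation is exact for continuous pairwise Markov random fields (MRFs) that can be rewritten as a sum of convex local terms. Their proof uses duality and subgradients, and a later proof by Ruozzi uses graph covers.

We give a direct proof of a few lines, whose only tool is Jensen's inequality. It includes the passage from the given potentials to the convex ones, and it shows that the means of an optimal relaxed solution form a MAP assignment. We also make explicit the integrability convention behind the theorem, and show that it cannot simply be dropped.

## 1 INTRODUCTION

A graphical model describes a function of many variables through terms that each involve only a few. Minimizing this function is the MAP problem, which is hard in general. A standard approximation assigns a distribution to each term and asks only that these distributions agree on shared variables [8]. This is the local consistency relaxation (LCR).

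For continuous variables, the basic exactness result is due to Wald and Globerson [9, Thm. 4.1]: LCR is tight on every convex decomposable (CD) model. Their proof changes the parameterization, passes to a weaker relaxation, derives its dual, and builds a dual solution from subgradients at a minimizer. Ruozzi [6] later deduced the result from a characterization of the relaxed optimum in terms of graph covers.

Here we work directly with a feasible point of LCR. Each potential is a convex function plus a remainder. The remainders are sums of functions of one variable, so they can be averaged as if the variables were independent, and then they cancel. The convex parts can only decrease when the variables are replaced by their means. These two observations are the whole argument, which is written out in Appendix A.1.

## 2 MAP AND ITS LOCAL RELAXATION

Let $G=(V,E)$ be a finite simple graph with a real variable $x_i$ at each vertex. The index $\alpha$ ranges over vertices and edges, and $x_\alpha$ stands for $x_i$ or $(x_i,x_j)$ accordingly. A pairwise MRF is a sum of real valued Borel potentials,

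$$F(\boldsymbol x)=\sum_i f_i(x_i)+\sum_{ij}f_{ij}(x_i,x_j)=\sum_\alpha f_\alpha(x_\alpha).$$

Its MAP value is $\inf_{\boldsymbol x}F(\boldsymbol x)$, which need not be finite or attained.

**Definition 1** ([9]). *The MRF is CD if there are convex functions $g_\alpha$ with $F(\boldsymbol x)=\sum_\alpha g_\alpha(x_\alpha)$ for all $\boldsymbol x$. We call $g$ a convex reparameterization, and $h_\alpha=f_\alpha-g_\alpha$ its remainders.*

The given potentials $f_\alpha$ need not be convex, and no smoothness is assumed.

### 2.1 THE RELAXATION

A family $p=(p_\alpha)$ of probability distributions is *feasible* if each $p_{ij}$ has marginals $p_i$ and $p_j$, and each $f_\alpha$ is integrable under $p_\alpha$. LCR minimizes

$$L(p)=\sum_\alpha \mathbb E_{p_\alpha}[f_\alpha].$$

In [9] the potentials are written through features, $f_\alpha=\langle\boldsymbol\theta_\alpha,\boldsymbol\phi_\alpha\rangle$. Then $L(p)=\langle\boldsymbol\theta,\boldsymbol\mu\rangle$, where $\boldsymbol\mu\in\mathcal M_L$ is the vector of expected features. We allow point masses. Restricting to densities gives the same value (Appendix A.2).

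### 2.2 EXISTENCE OF EXPECTATIONS

The argument of [9] takes two kinds of expectations to be finite without comment. It uses the means of the variables when it passes to the weaker relaxation. It also moves functions between terms under the expectation sign when it reparameterizes. We adopt the same convention and spell it out.

**Definition 2.** *A feasible family is regular if, for some convex reparameterization, the one-variable functions*

$$x_i,\qquad h_i(x_i),\qquad h_{ij}(x_i,0),\qquad h_{ij}(0,x_j) \tag{1}$$

*have finite expectations for all vertices and edges.*

If the given potentials are already convex, this asks only that the means exist. Section 4 examines the convention further.

## 3 TIGHTNESS ON CONVEX DECOMPOSABLE MODELS

We can now state the theorem of Wald and Globerson, together with the inequality through which we prove it.

**Theorem 3.1.** *Let $F$ be a CD pairwise MRF. Every regular family $p$, with means $m_i=\mathbb E_{p_i}[x_i]$, satisfies*

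$$L(p)\ \ge\ F(\boldsymbol m). \tag{2}$$

*Consequently LCR is tight: with $p$ ranging over regular families,*

$$\inf_p L(p)=\inf_{\boldsymbol x}F(\boldsymbol x).$$

The proof, in Appendix A.1, treats the two parts of $f_\alpha=g_\alpha+h_\alpha$ differently:

- The remainders cannot detect correlations. They may therefore be integrated against the product of the $p_i$, and their sum is identically zero.
- The convex parts are bounded below by their values at $\boldsymbol m$, and these values sum to $F(\boldsymbol m)$.

Eq. (2) is also a rounding rule. If $p$ is within $\varepsilon$ of the LCR optimum, then $\boldsymbol m$ is within $\varepsilon$ of the MAP optimum.

## 4 HEAVY TAILED MARGINALS

This section is not needed for Thm. 3.1. It asks what happens to feasible families that are not regular. First, a condition on the given pairwise potentials alone can replace regularity, with no assumption on means or on $g$.

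**Claim 4.1.** *Let $F$ be CD and $p$ feasible. If $f_{ij}(x_i,0)$ and $f_{ij}(0,x_j)$ have finite expectations for every edge, then $L(p)\ge\inf F$.*

The condition is automatic when the pairwise potentials vanish on the coordinate axes, as the Gaussian terms $\Gamma_{ij}x_ix_j$ do. In that case LCR is tight over all feasible families. Every pairwise MRF has a parameterization of this form.

For arbitrary parameterizations, however, some integrability convention is necessary.

**Claim 4.2.** *There are continuous potentials with $F\equiv0$, and a feasible family of densities with finite means, such that $L(p)<0$.*

The zero function is CD. So the tightness theorem would be false if it were read as requiring only that the terms of $L(p)$ be finite, and so would the invariance lemma [9, Lem. 3.2]. Both claims are proved in the appendix.

## 5 RELATED WORK

The proof of Wald and Globerson [9] rests on two lemmas. One derives the Lagrangian dual of a weak LCR, and the other states that the value of LCR is invariant under reparameterization. A dual solution is then assembled from subgradients at a MAP assignment. This requires a minimizer to exist, and for nonsmooth terms it requires the subdifferential sum rule to select compatible subgradients. Our proof has no auxiliary relaxation, dual or minimizer, and it establishes the invariance it needs in its first paragraph.

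The closest alternative proof is Ruozzi's [6]. He expresses the relaxed optimum through MAP problems on all finite covers of the graph. For a convex (in his terms, log-concave) decomposition, an assignment on a cover is then compared with the average of its copies. That last step is short, but it depends on the cover theorem, which must approximate continuous marginals by finite configurations. Our use of the means is the counterpart of his averaging step. Applying it to the marginals themselves removes both the covers and the approximation.

Neither of our ingredients is new in isolation. Evaluating a relaxed solution at its first moments by Jensen's inequality is standard for moment relaxations of convex polynomial problems. See Lasserre [2], and Nie, Qu, Tang and Zhang [3] for sparse problems whose given terms are SOS-convex. That reparameterizations act by shifting one-variable functions is classical for discrete models [1, 10]. We have not seen the supplementary proof of [9, Lem. 3.2], which may use the same observation. Our contribution is to combine the two into a complete, direct proof.

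The effect behind Claim 4.2 goes back to Simons [7], who showed that the marginals of three random variables need not determine the expectation of their sum. Our construction places a continuous variant of an example of Puccetti, Rigo, Wang and Wang [4, Ex. 2.6] on a graph.

## 6 DISCUSSION

The proof separates two roles of local consistency. Agreement of the full marginals serves only to cancel the remainders, while the convex parts need only agreement of the means. When the given potentials are convex there are no remainders. The same argument then gives tightness of the relaxation that matches only first moments, for terms with any number of variables. This recovers [9, Claim 7.1] as well.

The dual argument of [9] retains one advantage. It produces explicit multipliers, which that paper uses in a stopping criterion for belief propagation. The present argument produces an assignment instead.

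## A Proofs

### A.1 Proof of Thm. 3.1

*Proof.* Let $p$ be regular, with $g$ and $h$ as in Definition 2. Since $f$ and $g$ both sum to $F$, we have $\sum_\alpha h_\alpha\equiv0$. Fix an edge $ij$ and set all other variables to $0$ in this identity. No term except $h_{ij}$ involves both $x_i$ and $x_j$, so

$$h_{ij}(x_i,x_j)=a(x_i)+b(x_j)$$

for some functions $a,b$. Up to constants these are $h_{ij}(\cdot,0)$ and $h_{ij}(0,\cdot)$, so they are integrable. Hence every $h_\alpha$ has the same expectation under $p_\alpha$ as under the product distribution $P=\bigotimes_i p_i$.

By local consistency, $p_\alpha$ has mean $m_\alpha$. Jensen's inequality for each $g_\alpha$ now gives

$$L(p)=\sum_\alpha\mathbb E_{p_\alpha}[g_\alpha]+\mathbb E_P\Big[\sum_\alpha h_\alpha\Big]\ \ge\ \sum_\alpha g_\alpha(m_\alpha)+0=F(\boldsymbol m).$$

Thus $\inf L\ge\inf F$. Conversely, the point masses at any $\boldsymbol x$ form a regular family with $L=F(\boldsymbol x)$. □

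### A.2 Variants of the Setting

*Densities only.* The lower bound is unaffected, so we only need to replace the point mass at $\boldsymbol x$. The features and the functions in Eq. (1) are finitely many real valued Borel functions. Any ball around $\boldsymbol x$ therefore has a subset $S$ of positive volume on which all of them are bounded. The marginals of the uniform density on $S$ form a regular family of densities, whose value is the average of $F$ over $S$. A finite convex function on Euclidean space is continuous [5, Cor. 10.1.1], so this average tends to $F(\boldsymbol x)$ as the ball shrinks.

*Other state spaces.* The proof in A.1 also applies when each $x_i$ ranges over a convex Borel subset of a Euclidean space. One only replaces $0$ by a fixed point of that set.

### A.3 Proof of Claim 4.1

*Proof.* Let $T_R(t)=t$ for $|t|\le R$, and $T_R(t)=0$ otherwise. Let $p^R$ be the image of $p$ when $T_R$ is applied to every variable. This family is still locally consistent.

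The value $f_{ij}(T_Rx_i,T_Rx_j)$ is always one of

$$f_{ij}(x_i,x_j),\quad f_{ij}(x_i,0),\quad f_{ij}(0,x_j),\quad f_{ij}(0,0).$$

It is therefore dominated by an integrable function independent of $R$. The same reasoning applies to $f_i(T_Rx_i)$, $f_{ij}(T_Rx_i,0)$ and $f_{ij}(0,T_Rx_j)$. The convex functions $g_\alpha$ are continuous, hence bounded when their arguments lie in $[-R,R]$.

It follows that $p^R$ is regular, and Thm. 3.1 gives $L(p^R)\ge\inf F$. By dominated convergence, $L(p^R)\to L(p)$ as $R\to\infty$. □

### A.4 Proof of Claim 4.2

*Proof.* Join each of two vertices $u,v$ to each of three vertices $k=1,2,3$. Writing $t_+=\max(t,0)$, define

$$a_1(t)=2t_+,\qquad a_2(t)=2(-t)_+,\qquad b_1(t)=b_2(t)=(|t|-1)_+,\qquad a_3(t)=b_3(t)=-2|t|.$$

Take the potentials

$$f_{uk}=a_k(x_u)-x_k,\qquad f_{vk}=x_k-b_k(x_v),\qquad f_v=\sum_k b_k(x_v)=-2\min(|x_v|,1),$$

and let all others be zero. Then $F=\sum_k a_k(x_u)\equiv0$.

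Let $U$ have density $\frac12(1+|t|)^{-2}$, and let $N$ be an independent standard normal variable. For $k=1,2$ the variables $a_k(U)$ and $b_k(U)$ are nonnegative, and

$$\Pr[a_k(U)>s]=\frac1{2+s}=\Pr[b_k(U)>s]\qquad\text{for all }s\ge0.$$

Since $a_3=b_3$, the variables $a_k(U)$ and $b_k(U)$ have the same law for every $k$.

Let $p_{uk}$ be the law of $(U,a_k(U)+N)$ and $p_{vk}$ the law of $(U,b_k(U)+N)$. These laws have densities and are locally consistent. Under them $f_{uk}=-N$ and $f_{vk}=N$, so every potential is integrable and

$$L(p)=-2\,\mathbb E[\min(|U|,1)]=-2\log 2<0.$$

Finally, substitute $x_i=y_i^3$ at every vertex. The potentials remain continuous, the laws still have densities, and $F\equiv0$ and $L(p)$ are unchanged. All the $y_i$ have finite means because $\mathbb E|U|^{1/3}<\infty$. □
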